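# SECOND-ORDER CORRECT BOOTSTRAPS WITH BREAKDOWN POINT TENDING TO ONE HALF

Claude

*Autonomous unpublished manuscript*

Babu, Pathak and Rao studied the second-order correctness of the Poisson bootstrap, whose resamples have random size, and gave 0.132 as the breakdown point of its estimate of the variance of the median. We determine how far accuracy and robustness can be combined when the weights are exchangeable and independent of the data. Let the breakdown point be at least $1/2-\delta$, where $\delta$ is small and at least $n^{-1/4}$. For smooth functions of means, under Cramér's condition and a moment condition, we construct schemes with error $O_p(n^{-1}\delta^{-2})$ for real weights and $O_p(\min\{n^{-1}\delta^{-3},n^{-3/4}\delta^{-1}\})$ for integer weights. One population and three statistics show that neither order can be improved. Thus second-order correctness throughout this model is possible exactly when $n^{1/4}\delta\to\infty$. If $\delta\to0$, it requires a random resample size.

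## 1. Introduction.

Singh (1981) and Babu and Singh (1984) showed that Efron's bootstrap estimates the distributions of many statistics with error $o(n^{-1/2})$, a property known as second-order correctness. Hall and Mammen (1994) and Barbe and Bertail (1995) studied this property for general exchangeable weights.

Resampling estimates need not, however, inherit the robustness of the statistic being resampled [Stromberg (1997)]. Singh (1998) computed the breakdown points of bootstrap quantiles and proposed Winsorization as a remedy for certain $L$- and $M$-estimators. Jiménez-Gamero, Muñoz-García and Pino-Mejías (2004) restricted the number of distinct observations in a resample of size $n$, and so estimated the variance of the median consistently without tail conditions.

Babu, Pathak and Rao (1999) sought accuracy and robustness from a single scheme. Following Rao, Pathak and Koltchinskii (1997), they fixed the number of distinct observations near $0.632n$ and let the resample size vary. They obtained second-order correctness for smooth functions of means, and stated a breakdown point of $1/2-e^{-1}\approx0.132$ for the variance of the median. Their count of the order statistics involved presupposes resamples of size $n$. For the Poisson bootstrap itself the breakdown point is $1/n$, as noted in Section 2.1. This leaves open how robust a second-order correct scheme of random size can be.

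We show that such a scheme can withstand $n/2-k_n$ outliers if and only if $k_n/n^{3/4}\to\infty$. We also find the best order of error for breakdown points near $1/2$, which differs between real and integer weights.

The construction uses the fact that the one-term Edgeworth expansion is linear in two characteristics of the weights, so that only their averages have to be correct. A resample of size about $n$ that stays close to the empirical distribution is far too positively skewed. A delete-$r$ jackknife resample [Shao and Wu (1989)] also stays close, and is skewed the other way. We mix the two. The idea of correcting an Edgeworth term by mixing appears in Booth and Hall (1993), who combined the jackknife histogram of Wu (1990) with the normal approximation.

The schemes are described in Section 2, and their accuracy is established in Section 3. Section 4 gives the lower bounds. These put no moment conditions on the weights, but do not cover weights that depend on the data.

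## 2. Resampling schemes of random size.

Let $X_1,\dots,X_n$ be i.i.d. with distribution $F$. A *scheme* is an exchangeable vector $(Y_1,\dots,Y_n)$ of nonnegative weights, independent of the data, with $N=\sum Y_i>0$. The resample gives mass $p_i=Y_i/N$ to $X_i$. We write $P^*$ and $E^*$ for probability and expectation given the data.

As in the Poisson bootstrap, resampled statistics are normalized by $\sqrt N$. For integer weights, $N$ is the resample size. For real weights the convention is no restriction, since any normalization independent of the data can be absorbed into the $Y_i$. Put

$$
a_i=\sqrt N\,(p_i-n^{-1}),\qquad v=\sum a_i^2,\qquad \tau=\sum a_i^3,\qquad q=\sum a_i^4 .
$$

Throughout, $n$ is large and $\delta=\delta_n$ satisfies

$$
n^{-1/4}\le\delta\le\delta_0, \tag{2.1}
$$

where $\delta_0$ is a sufficiently small absolute constant. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $\delta$ or the scheme. Define

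$$
R_n=\begin{cases} n^{-1}\delta^{-2}, & \text{for real weights},\\[2pt] \min\{n^{-1}\delta^{-3},\ n^{-3/4}\delta^{-1}\}, & \text{for integer weights}.\end{cases}
$$

In both cases $n^{-1}\delta^{-2}\le R_n\le n^{-1/2}$.

### 2.1. Breakdown point.

For real data, let $M_n$ and $M^*$ be the lower medians of the sample and of the resample. The bootstrap estimate of the asymptotic variance of $\sqrt nM_n$ is

$$
V_n^*=E^*\{N(M^*-M_n)^2\}.
$$

Its breakdown point $\beta_n$ is the least $k/n$ such that, for some sample, replacing $k$ observations can make $V_n^*$ arbitrarily large. We say that a scheme has *radius at most* $\delta$ if $\frac12\sum|p_i-n^{-1}|\le\delta$ almost surely.

**THEOREM 2.1.** *Assume* (2.1). *A scheme with $EN<\infty$ and radius at most $\delta$ has $\beta_n\ge1/2-\delta$. A scheme with $\beta_n\ge1/2-\delta$ has radius at most $5\delta$.*

**PROOF.** If the radius is at most $\delta$, any set of fewer than $n(1/2-\delta)$ observations has mass less than $1/2$. Both medians then stay within the range of the remaining observations, which proves the first assertion.

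For the second, let $k=\lceil n(1/2-\delta)\rceil-1$, so that $n/4\le k<n/2$. Almost surely, no set of $k$ observations has mass above $1/2$. Otherwise, sending that set to $+\infty$ would make $V_n^*$ unbounded.

Let $D(j)$ be the sum of the $j$ largest $p_i$, minus $j/n$. Then $D$ is concave, $D(0)=D(n)=0$ and $D(k)\le\delta+n^{-1}$. Hence

$$
\tfrac12\sum|p_i-n^{-1}|=\max_jD(j)\le4D(k)\le5\delta. \qquad\square
$$

A small radius protects other statistics as well. After $k$ replacements, every resample is within total variation distance $k/n+\delta$ of the original empirical distribution.

In the Poisson and sequential bootstraps with $m$ distinct observations, there is positive probability that $Y_1=m$ and the other $m-1$ positive weights equal 1. In that event $p_1>1/2$. Both schemes therefore have $\beta_n=1/n$.

### 2.2. Two mixed schemes.

A *pattern* is a fixed vector of weights, assigned to the observations in uniformly random order. Our schemes choose at random among at most three patterns.

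*Real weights.* Let $r=\lfloor n\delta^2/4\rfloor$ and $\alpha=r/n$, and set

$$
u_i=\frac{I(i\le r)-\alpha}{\sqrt{n\alpha(1-\alpha)}} .
$$

Consider the two patterns $Y_i=N_\pm/n\pm\sqrt{N_\pm}\,u_i$. They have $v=1$ and $\tau=\pm(1-2\alpha)/\sqrt{n\alpha(1-\alpha)}$.

Take $N_-=n(1-\alpha)/\alpha$. The minus pattern is then the delete-$r$ jackknife, which has radius $\alpha$. Use it with probability $\lambda$, where $\lambda$ and $N_+$ are defined by

$$
1-2\lambda=\frac{\sqrt{\alpha(1-\alpha)}}{1-2\alpha},\qquad (1-\lambda)N_+^{-1/2}+\lambda N_-^{-1/2}=n^{-1/2}.
$$

Then $n/4\le N_+\le n$. The plus pattern has positive weights and radius $\{n\alpha(1-\alpha)/N_+\}^{1/2}\le\delta$. The mixture satisfies $E\tau=EN^{-1/2}=n^{-1/2}$.

*Integer weights.* Let $B=\lceil5/\delta\rceil$. For an integer $N$ with $n(1-4/B)\le N\le n$, put

$$
r_1=\Big\lfloor\frac{N^2}{nB(B+1)}\Big\rfloor,\qquad r_2=n-N+r_1B .
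$$

Pattern $\mathrm I(N)$ has $r_1$ weights equal to $B+1$, $r_2$ weights equal to 0, and the rest equal to 1. Its size is $N$ and its radius is $r_2/n\le5/B\le\delta$. Since $\sum Y_i^2=N+r_1B(B+1)$, direct calculation gives

$$
v=1+O(B^2/n),\qquad \sqrt n\,\tau=B+O(1).
$$

For an integer $L$ with $B\le L\le C\sqrt n$, pattern $\mathrm{II}(L)$ has $\lfloor n/L\rfloor$ weights equal to 0 and the rest equal to $L$. Its radius is at most $1/L\le\delta$, and

$$
v=1+O(L/n),\qquad \sqrt n\,\tau=-\sqrt L+O(1).
$$

Use $\mathrm{II}(L)$ with probability $\lambda$ and $\mathrm I(N)$ otherwise, choosing $\lambda$ so that $E\tau=n^{-1/2}$. Thus

$$
\lambda=\frac{B+O(1)}{B+\sqrt L+O(1)} .
$$

If $\delta\le n^{-1/8}$, take $\mathrm I(n)$ and $L=\lceil\sqrt n\rceil$. Then $\lambda=O(Bn^{-1/4})$. Both $B^2/n+\lambda L/n$ and $|EN^{-1/2}-n^{-1/2}|$ are therefore $O(Bn^{-3/4})$.

If $\delta>n^{-1/8}$, take $L=B^4$. Then $\lambda=B^{-1}+O(B^{-2})$ and $B^2/n+\lambda L/n=O(B^3/n)$. The mixtures based on $\mathrm I(n)$ and on $\mathrm I(\lceil n(1-4/B)\rceil)$ give $\sqrt n\,EN^{-1/2}$ the values

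$$
1-B^{-1}+O(B^{-2})\quad\text{and}\quad1+B^{-1}+O(B^{-2}),
$$

respectively. We use the convex combination of these two mixtures for which $EN^{-1/2}=n^{-1/2}$.

We call the resulting real and integer schemes the *mixed schemes*. By Theorem 2.1, both have $\beta_n\ge1/2-\delta$.

Each of their patterns is constant on two or three groups of indices, and the largest group has at least $3n/4$ members. With $r$ denoting the size of the smallest group, each pattern satisfies

$$
r\ge c\sqrt n,\qquad |v-1|\le C/r,\qquad \max|a_i|\le Cr^{-1/2},\qquad n/4\le N\le Cn^{3/2}. \tag{2.2}
$$

Averaging over the choice of pattern, we have

$$
E\tau=n^{-1/2},\qquad E(1/r)+|EN^{-1/2}-n^{-1/2}|\le CR_n. \tag{2.3}
$$

### 2.3. Variance of the median.

The mixed schemes estimate this variance consistently, with no condition on the tails of $F$.

**THEOREM 2.2.** *Suppose $F$ has a positive continuous density $f$ near its median $M$. Under* (2.1), *both mixed schemes give $V_n^*\to1/\{4f(M)^2\}$ in probability.*

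**PROOF.** It suffices to treat one pattern. Write $X_i=F^{-1}(U_i)$ with $U_i$ uniform, and let $j_0=\lceil n/2\rceil$ and $h=n/\sqrt N$. By (2.2), $h\to\infty$ and $h=o(n)$.

We have $M^*=X_{(J)}$, where $J$ is independent of the data, $n/4\le J\le3n/4$, and

$$
P(J\le j)=P\{a_1+\dots+a_j\ge(n/2-j)/h\}.
$$

When $j/n\to1/2$, the partial sum is asymptotically $N(0,1/4)$ by the central limit theorem for sampling without replacement [Erdős and Rényi (1959)]. Its sixth moment is bounded uniformly in $j$, by comparison with sampling with replacement [Hoeffding (1963), Theorem 4]. Consequently

$$
h^{-2}E(J-j_0)^2\to\tfrac14,\qquad N\,P(|J-j_0|>\varepsilon n)\to0\quad\text{for each }\varepsilon>0 .
$$

Given $J$, the difference $U_{(J)}-U_{(j_0)}$ has mean $(J-j_0)/(n+1)$ and variance at most $|J-j_0|/n^2$. Since $NE|J-j_0|/n^2=O(1/h)$, it follows that $NE^*(U_{(J)}-U_{(j_0)})^2\to1/4$ in probability.

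The event $|J-j_0|>\varepsilon n$ contributes $o_p(1)$ to this quantity. It also contributes $o_p(1)$ to $V_n^*$, because the sample quartiles are bounded in probability. On its complement, apply the mean value theorem to $F^{-1}$, and then let $\varepsilon\to0$. $\square$

## 3. Second-order correctness.

Let $X_1$ take values in $\mathbb R^d$, with mean $\mu$ and dispersion matrix $\Sigma$. Let $\bar X$ and $\Sigma_n$ be the sample mean and dispersion matrix, with divisor $n$, and let $\bar X^*=\sum p_iX_i$.

Let $H(x,y)$ be a measurable function that is four times continuously differentiable near $(\mu,\mu)$, with $H(y,y)=0$. Write $l(y)$ for its gradient in $x$ at $(y,y)$, and assume $l(\mu)\ne0$. Define

$$
T=\frac{\sqrt n\,H(\bar X,\mu)}{\{l(\mu)'\Sigma l(\mu)\}^{1/2}},\qquad T^*=\frac{\sqrt N\,H(\bar X^*,\bar X)}{\{l(\bar X)'\Sigma_nl(\bar X)\}^{1/2}},
$$

$$
\Delta_n(H)=\sup_x|P^*(T^*\le x)-P(T\le x)| .
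$$

The choice $H(x,y)=g(x)-g(y)$ gives standardized smooth functions of means. The choice $H(x,y)=\{g(x)-g(y)\}/\xi(x)$, with $\xi$ the asymptotic standard deviation written as a function of means, gives the Studentized versions.

**THEOREM 3.1.** *Suppose $E\|X_1\|^{\max(6,d+1)}<\infty$ and $\limsup_{\|t\|\to\infty}|Ee^{it'X_1}|<1$. Under* (2.1), *each mixed scheme has $\beta_n\ge1/2-\delta$ and satisfies*

$$
\Delta_n(H)=O_p(R_n)
$$

*for every $H$ as above.*

**REMARK 1.** For fixed $\delta$ the error is $O_p(n^{-1})$, as for Efron's bootstrap. Every breakdown point below $1/2$ is thus compatible with that rate. Moreover, each resample contains at least $(1-\delta)n$ distinct observations.

The proof rests on an expansion for a single pattern. Let $c_1,\dots,c_n\in\mathbb R^d$ have mean zero and identity dispersion matrix. Suppose that, for some $K$,

$$
\frac1n\sum\|c_i\|^{\max(4,d+1)}\le K,\qquad \frac1n\sum\{1-\cos(u'c_i+\omega)\}\ge\frac{\omega^2+\min(\|u\|^2,1)}K \tag{3.1}
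$$

whenever $\|u\|\le n^3$ and $|\omega|\le\pi$. Put $\chi(t)=n^{-1}\sum(t'c_i)^3$.

**PROPOSITION 1.** *Assume* (3.1). *Let $S=\sum a_ic_i$ for one of the patterns of Section* 2.2, *and let $Z$ be an independent standard normal vector. Then the density of $S+n^{-2}Z$ is within $L^1$ distance $C/r$ of the function with Fourier transform*

$$
e^{-\|t\|^2/2}\{1+i^3\tau\chi(t)/6\}.
$$

*Here $C$ depends only on $K$ and $d$.*

The proof is given in the Appendix.

**PROOF OF THEOREM 3.1.** Take $c_i=\Sigma_n^{-1/2}(X_i-\bar X)$. We first check that, for some $K$, (3.1) holds almost surely for all large $n$. The first inequality follows from the strong law. For the second, there are three ranges.

- For small $(u,\omega)$, use Taylor's formula and the bounded fourth moments.
- For $\omega$ bounded away from zero and $u$ sufficiently small, use $|n^{-1}\sum e^{iu'c_j}-1|\le\|u\|^2/2$.
- For $u$ bounded away from zero, use Lemma 2 of Babu and Singh (1984). Under Cramér's condition it gives, for each $u_0>0$,

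$$
\limsup_n\sup_{u_0\le\|u\|\le n^3}\Big|\frac1n\sum e^{iu'c_j}\Big|<1\quad\text{a.s.}
$$

Now fix a pattern. We have $T^*=\sqrt N\,h(S/\sqrt N)$, where

$$
h(z)=H(\bar X+\Sigma_n^{1/2}z,\bar X)\big/\{l(\bar X)'\Sigma_nl(\bar X)\}^{1/2}.
$$

The gradient $e$ of $h$ at 0 is a unit vector. The derivatives of $h$ up to order three are eventually bounded on a fixed ball. Let $Q$ be the Hessian of $h$ at 0, and rotate so that $e$ is the first coordinate vector.

On the cube $[-2\log n,2\log n]^d$, the map $z\mapsto\sqrt Nh(z/\sqrt N)$ has gradient $e+o(1)$. Hence replacing $S$ by $S+n^{-2}Z$ changes $T^*$ by at most $n^{-1}$, outside an event of probability $O(1/r)$.

For $z=(z_1,\tilde z)$ in the cube and $|x|\le\log n$, the inequality $\sqrt Nh(z/\sqrt N)\le x$ can be solved for $z_1$:

$$
z_1\le x-\tfrac12N^{-1/2}(x,\tilde z)'Q(x,\tilde z)+O\{(1+|x|+\|\tilde z\|)^3/n\}.
$$

Integrate the function in Proposition 1 over this region. Since $|\tau|\le Cr^{-1/2}$ and $N\ge n/4$, we obtain

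$$
P^*(T^*\le x)=\Phi(x)+\{\tau\hat P_1(x)+N^{-1/2}\hat P_2(x)\}\phi(x)+O(1/r), \tag{3.2}
$$

where

$$
\hat P_1(x)=\tfrac16\chi(e)(1-x^2),\qquad \hat P_2(x)=-\tfrac12\{\operatorname{tr}Q+(x^2-1)e'Qe\}.
$$

By monotonicity, (3.2) holds uniformly over all $x$.

The polynomials $\hat P_1$ and $\hat P_2$ do not depend on the pattern. Averaging (3.2) and using (2.3) gives, for the mixed scheme,

$$
P^*(T^*\le x)=\Phi(x)+n^{-1/2}\{\hat P_1(x)+\hat P_2(x)\}\phi(x)+O(R_n).
$$

By Theorem 2 of Bhattacharya and Ghosh (1978), $P(T\le x)$ has the same expansion with population coefficients and uniform remainder $O(n^{-1})$. The coefficients are continuously differentiable functions of the moments of order at most three. Their sample and population values therefore differ by $O_p(n^{-1/2})$, which completes the proof. $\square$

## 4. Lower bounds.

In this section $X_1$ is bivariate, with independent centered standard exponential coordinates. This population satisfies the assumptions of Theorem 3.1. Let

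$$
g_1(x)=(x_1-x_2)/\sqrt2,\qquad g_2(x)=e^{g_1(x)},\qquad g_3(x)=x_1 .
$$

Let $\Delta_n$ be the largest of the three errors $\Delta_n(H)$ with $H(x,y)=g_j(x)-g_j(y)$.

**THEOREM 4.1.** *Under* (2.1), *every scheme with $\beta_n\ge1/2-\delta$ satisfies*

$$
P(\Delta_n\ge cR_n)\ge1-C\delta^2-o(1),
$$

*where $R_n$ is the rate for real or for integer weights, as appropriate. The constants are absolute, and the $o(1)$ term is uniform over schemes.*

We take $\delta_0$ so small that $C\delta_0^2\le1/2$. A scheme with $\beta_n\ge1/2-\delta$ also satisfies this inequality for every larger $\delta$. Applying Theorem 4.1 along subsequences, together with Theorem 3.1, therefore gives the following result.

**COROLLARY.** *Let $0\le\delta_n\le1/2$. Among schemes with $\beta_n\ge1/2-\delta_n$, whether with real or with integer weights:*

(a) *the error can be $o_p(n^{-1/2})$ for all populations and statistics of Theorem* 3.1 *if and only if $n^{1/4}\delta_n\to\infty$;*

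(b) *it can be $O_p(n^{-1})$ for all of them if and only if $\liminf\delta_n>0$.*

The next result shows that resamples of very different sizes are unavoidable.

**THEOREM 4.2.** *Assume* (2.1), *$\beta_n\ge1/2-\delta$ and $\Delta_n=o_p(n^{-1/2})$. Then, for large $n$,*

$$
EN^{1/2}\ge c\sqrt n/\delta,\qquad EN^{-1/2}\ge c/\sqrt n .
$$

*If in addition no resample has more than $m$ distinct observations, then $m\ge(1-C\delta^2)n$.*

In particular, the breakdown point of a second-order correct scheme cannot tend to $1/2$ if $N$ is nonrandom, or if the resamples have about $0.632n$ distinct observations.

**REMARK 2.** Permuting the weights at random preserves the radius and, by convexity, does not increase $E\Delta_n(H)$. The proof below uses $\beta_n$ only through the radius. Hence $E\Delta_n\ge cR_n$ holds also for nonexchangeable weights that are independent of the data.

Both theorems follow from conditions that accuracy imposes on the weights. Let

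$$
G=\{1/2\le v\le2\},\qquad \Lambda=P(G^c)+E[(v-1)^2+q;\,G].
$$

**PROPOSITION 2.** *There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. Fix $\eta>0$. Suppose $0<\varepsilon\le c_0n^{-1/2}$ and*

$$
P(\Delta_n\le\varepsilon)\ge\frac{C_0}{n\varepsilon}+\eta .
$$

*Then, for $n\ge n(\eta)$ and with absolute constants:*

(i) $\Lambda\le C\varepsilon$;

(ii) $|E[\tau;G]|\le Cn^{-1/2}$;

(iii) $E[N^{-1/2};G]\ge cn^{-1/2}$;

(iv) *if* (2.1) *holds and $N\ge(1-5\delta)n$ almost surely, then $P(N\ge4n,\,G)\le C(\delta+\sqrt n\,\varepsilon)$.*

The proof is given in the Appendix.

**PROOF OF THEOREM 4.1.** Let $\varepsilon=\kappa R_n$ with $\kappa\le c_0$. We show that the hypothesis of Proposition 2 is impossible for large $n$ when $\kappa$ is a small absolute constant. Since $n\varepsilon\ge\kappa\delta^{-2}$ and $\eta$ is arbitrary, this proves the theorem.

By Theorem 2.1, $\sum|a_i|\le10\delta\sqrt N$. Also $v^2\le\sum|a_i|\sum|a_i|^3$. Thus $\sum|a_i|^3\ge(40\delta\sqrt N)^{-1}$ on $G$, and (iii) gives

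$$
E\Big[\sum|a_i|^3;\,G\Big]\ge\frac c{\delta\sqrt n}. \tag{4.1}
$$

On $G$ we have $\sum|a_i|^3\le\sqrt{2q}$, so (4.1) implies $\Lambda\ge cn^{-1}\delta^{-2}$. For real weights this contradicts (i) when $\kappa$ is small.

For integer weights we need the negative parts $a_i^-$ of the $a_i$. Since $\sum|a_i|^3=\tau+2\sum(a_i^-)^3$ and $\delta_0$ is small, (4.1) and (ii) imply, for either kind of weights,

$$
E\Big[\sum(a_i^-)^3;\,G\Big]\ge\frac c{\delta\sqrt n}. \tag{4.2}
$$

Nonnegativity of the weights gives $a_i^-\le\sqrt N/n$, and hence

$$
\sum(a_i^-)^3\le2\sqrt N/n\quad\text{on }G. \tag{4.3}
$$

The event $N<4n$ therefore contributes at most $4/\sqrt n$ to (4.2). Applying the Cauchy–Schwarz inequality on the event $N\ge4n$ yields

$$
\Lambda\,P(N\ge4n,\,G)\ge cn^{-1}\delta^{-2}. \tag{4.4}
$$

At most $5\delta n$ weights vanish, because the radius is at most $5\delta$. Integer weights thus satisfy $N\ge(1-5\delta)n$. By (i) and (iv), the left side of (4.4) is at most

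$$
C\kappa(\delta R_n+\sqrt nR_n^2)\le2C\kappa n^{-1}\delta^{-2}.
$$

This contradicts (4.4) for small $\kappa$. $\square$

**PROOF OF THEOREM 4.2.** Proposition 2 applies with $\varepsilon=c_0n^{-1/2}$ and $\eta=1/2$. Part (iii) gives the bound on $EN^{-1/2}$. Inequalities (4.2) and (4.3) hold as before, and give $E[\sqrt N;G]\ge c\sqrt n/\delta$.

It follows that, with positive probability, $v\le2$ and $N\ge cn/\delta^2$. A resample with at most $m$ distinct observations has

$$
v\ge N(m^{-1}-n^{-1})\ge N(n-m)/n^2 .
$$

Hence $n-m\le Cn\delta^2$. $\square$

## APPENDIX

The first proof uses the conditioning method of Erdős and Rényi (1959), as developed by Babu and Singh (1985) and by Babu, Pathak and Rao (1999). We give the details because we need uniformity as $r/n\to0$.

**PROOF OF PROPOSITION 1.** Let the groups have sizes $r_0\ge3n/4$ and $r_1,\dots,r_\ell$, where $\ell\le2$, and put $\alpha_j=r_j/n$. Let $b_j$ be the value of $a$ on group $j$ minus its value on group 0. Since

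$$
v=\sum r_jb_j^2-n^{-1}\Big(\sum r_jb_j\Big)^2,
$$

we have $1/2\le\sum r_jb_j^2\le4$.

Let $\zeta\in\mathbb R^\ell$ equal the $j$th unit vector with probability $\alpha_j$, and 0 otherwise. Let $g$ be the characteristic function of $\zeta-E\zeta$. The random assignment to groups has the law of $n$ independent copies of $\zeta$, conditioned on their sum. Fourier inversion gives

$$
Ee^{it'S}=\frac{\int e^{\Psi(t,w)}\,dw}{\int e^{\Psi(0,w)}\,dw},\qquad \Psi(t,w)=\sum_{k=1}^n\log g\big((b_jt'c_k+w_jr_j^{-1/2})_{j\le\ell}\big), \tag{A.1}
$$

where the integrals are over $|w_j|\le\pi\sqrt{r_j}$.

Because $\sum_{j\ge1}\alpha_j\le1/4$, the function

$$
\log g(u)=-i\sum\alpha_ju_j+\log\Big\{1+\sum\alpha_j(e^{iu_j}-1)\Big\}
$$

is smooth on all of $\mathbb R^\ell$. Each of its partial derivatives involving $u_j$ is $O(\alpha_j)$. In each term of the chain rule, use this bound for the smallest group involved. By (3.1), every derivative of $\Psi$ of order $\nu$, for $2\le\nu\le\max(4,d+1)$, is then bounded by $Cr^{1-\nu/2}$.

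Write $\Psi=\Psi_2+\Psi_3+\Psi_4$ for the quadratic term, the cubic term and the remainder at the origin. The coefficients of $\Psi_3$ are $O(r^{-1/2})$. The remainder and its derivatives up to order $d+1$ are bounded by $C(1+\|t\|+\|w\|)^4/r$. Since $\sum c_k=0$,

$$
\Psi_2=-\tfrac12(v\|t\|^2+w'\Gamma w),\qquad \Psi_3=i^3\tau\chi(t)/6+(\text{terms odd in }w),
$$

where $\Gamma$ has its eigenvalues in $[3/4,1]$.

On the region $\|t\|+\|w\|\le\log n$, it follows that $e^\Psi-e^{\Psi_2}(1+\Psi_3)$ and its derivatives up to order $d+1$ are bounded by

$$
Cr^{-1}\exp\{-c(\|t\|^2+\|w\|^2)\}.
$$

Next, $|g(u)|^2\le1-2\alpha_0\sum\alpha_j(1-\cos u_j)$. For $\|t\|\le n^3$, condition (3.1) therefore gives

$$
|e^{\Psi(t,w)}|\le\exp[-c\{\|w\|^2+\min(\|t\|^2,r)\}].
$$

Outside the preceding region this is at most $\exp(-c\log^2n)$. Differentiation and integration introduce only powers of $n$.

Now integrate over $w$ in (A.1). The odd terms vanish, and the denominator is $\{1+O(1/r)\}\int e^{-w'\Gamma w/2}dw$. Replacing $v$ by 1 costs $O(1/r)$, by (2.2). Thus, for each multi-index $\nu$ with $|\nu|\le d+1$,

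$$
\int_{\|t\|\le n^3}\Big|D^\nu\Big[Ee^{it'S}-e^{-\|t\|^2/2}\{1+i^3\tau\chi(t)/6\}\Big]\Big|\,dt\le C/r .
$$

Adding $n^{-2}Z$ multiplies the characteristic function by $\exp(-\|t\|^2/2n^4)$, which preserves this bound. It also makes the region $\|t\|>n^3$ negligible, since $\|S\|\le C\sqrt n$.

Finally, for a function $f$ with $\int(1+\|x\|^{d+1})|f|<\infty$, we have $\|f\|_1\le C\max_{|\nu|\le d+1}\|D^\nu\hat f\|_1$ [Bhattacharya and Ranga Rao (1986), Lemma 11.6]. The proposition follows. $\square$

Proposition 2 requires three lemmas. Let $U_1,\dots,U_n$ be either the variables $g_1(X_i)$, which are Laplace, or the variables $g_3(X_i)$, which are centered exponential. Both kinds have variance 1. Let $s^2$ be their sample variance, and put

$$
c_i=(U_i-\bar U)/s,\qquad S^*=\sum a_ic_i,\qquad S_a=\sum a_iU_i .
$$

Thus $S^*$ is the bootstrap statistic for $g_1$ or $g_3$, and $S^*=S_a/s$. Write $E_a^*$ for expectation given the data and the unordered weights.

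The first two lemmas compare the conditional law of $S^*$ with the unconditional law of $S_a$. The first uses the coupling argument of Bickel and Freedman (1981).

**LEMMA 1.** *There are random variables $\rho_n=o_p(1)$, depending only on the data, such that*

$$
|E_a^*f(S^*)-Ef(S_a)|\le\rho_n\sqrt v
$$

*for every fixed $a$ with $\sum a_i=0$ and every $1$-Lipschitz function $f$.*

**PROOF.** Take an independent copy of the sample and arrange it in the same order as the $c_i$, obtaining $U_1',\dots,U_n'$. For a uniform random permutation $\sigma$, the sum $\sum a_{\sigma(i)}U_i'$ has the law of $S_a$. Given both samples,

$$
E\Big\{\sum a_{\sigma(i)}(c_i-U_i')\Big\}^2\le\frac v{n-1}\sum(c_i-U_i')^2 .
$$

Let $\rho_n^2$ be the conditional expectation of $(n-1)^{-1}\sum(c_i-U_i')^2$ given the data. It tends to zero in probability, because both empirical distributions converge to the law of $U_1$ in the quadratic Wasserstein distance, the second in mean square. $\square$

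**LEMMA 2.** *If $f$ and its first three derivatives are bounded and continuous, then*

$$
E\big(E^*[f(S^*);G]-E[f(S_a);G]\big)^2\le C_f\,\Lambda/n .
$$

**PROOF.** We bound the variance and the bias separately.

The function $\psi(x)=E[f(\sum a_ix_i);G]$ is symmetric on $\mathbb R^n$. By exchangeability and Hölder's inequality, its third partial derivatives are bounded by

$$
M_3=Cn^{-1}E\Big[\sum|a_i|^3;\,G\Big]\le C\sqrt\Lambda/n .
$$

Let $\mathbf c=(c_1,\dots,c_n)$, and choose $j\ne l$ with $|c_j|,|c_l|\le2$. For $i\ne j$, put $D_i=\partial_i-\partial_j$. By symmetry, $D_i\psi$ vanishes when coordinates $i$ and $j$ are equal. Hence

$$
D_i\psi(\mathbf c)=\tfrac12(c_i-c_j)D_i^2\psi(\mathbf c)+O\{M_3(c_i-c_j)^2\}.
$$

Interchanging coordinates $i$ and $l$ shows that $D_i^2\psi(\mathbf c)=D_l^2\psi(\mathbf c)+O(M_3|c_i-c_l|)$. There are therefore $A_0$ and $A_1$, not depending on $i$, such that

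$$
\partial_i\psi(\mathbf c)=A_0+A_1c_i+O\{M_3(1+c_i^2)\}.
$$

The Jacobian of $(U_1,\dots,U_n)\mapsto\mathbf c$ is $s^{-1}$ times the projection orthogonal to $(1,\dots,1)$ and $\mathbf c$. It removes the terms $A_0+A_1c_i$.

Products of Laplace or exponential laws satisfy the Poincaré inequality $\operatorname{Var}h\le CE\|\nabla h\|^2$, with $C$ free of the dimension [Bobkov and Ledoux (1997)]. It follows that

$$
\operatorname{Var}\psi(\mathbf c)\le CM_3^2\,E\Big\{s^{-2}\sum(1+c_i^4)\Big\}\le CnM_3^2\le C\Lambda/n .
$$

Here we used $Es^{-12}=O(1)$. To verify this, note that $s^2\ge(2n)^{-1}\sum_{i\le n/2}(U_{2i}-U_{2i-1})^2$. The differences have bounded densities, so a sum of 13 of their squares has a finite moment of order $-6$. Now apply Jensen's inequality to the average of such blocks.

For the bias, fix $a$ with $v\le2$ and let $f_0(x)=xf'(x)$. Since $f$ is bounded, for all $s>0$ we have

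$$
f(S_a/s)=f(S_a)-\tfrac12(s^2-1)f_0(S_a)+O\{(s^2-1)^2(1+S_a^2)\}.
$$

The remainder has expectation $O(1/n)$. Expanding in $a_iU_i$, and using $|f_0''(x)|\le C(1+|x|)$, gives

$$
E\{(U_i^2-1)f_0(S_a)\}=a_i\,EU_1^3\,Ef_0'(S_a)+O(a_i^2).
$$

Now $\sum a_i=0$ and $s^2-1=n^{-1}\sum(U_i^2-1)-\bar U^2$, so the bias is $O(1/n)$. Since $q\ge v^2/n$, we have $\Lambda\ge1/(4n)$. The squared bias is therefore at most $C\Lambda/n$. $\square$

The next lemma is the reason that errors from different resamples cannot cancel. Fix a smooth probability density $w$ supported on $[1/2,1]$, and define

$$
f_1(x)=\int\{\cos(\sqrt2tx)-2e^{-t^2/2}\cos(tx)+e^{-t^2}\}\,w(t)\,dt .
$$

This is a positive constant plus a Schwartz function. In particular, it has bounded variation.

**LEMMA 3.** *Let the $U_i$ be Laplace.*

(a) *For fixed $a$ with $v\le2$, $Ef_1(S_a)\ge c\{(v-1)^2+q\}$.*

(b) *$Ef_1(\sqrt n\,\bar U)=O(1/n)$.*

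(c) *With probability tending to one, $E_a^*f_1(S^*)\ge c$ for all $a$ with $\sum a_i=0$ and $v\notin[1/2,2]$.*

**PROOF.** The characteristic function of $S_a$ is $A_t=\prod(1+t^2a_i^2/2)^{-1}$. Consequently

$$
Ef_1(S_a)=\int\Big[(A_t-e^{-t^2/2})^2+A_t^2\Big\{\prod\Big(1+\frac{t^4a_i^4}{4+4t^2a_i^2}\Big)-1\Big\}\Big]w(t)\,dt. \tag{A.2}
$$

Both terms are nonnegative. Taking $a_i=n^{-1/2}$ proves (b).

If $v\le2$, the second term is at least $cq$. Also $0\le A_t-e^{-t^2v/2}\le q/8$, so that

$$
|v-1|\le C|A_t-e^{-t^2/2}|+Cq .
$$

Since $q\le4$, this proves (a).

If $v>2$, then $A_t\le(1+t^2)^{-1}\le e^{-t^2/2}-c$ on $[1/2,1]$. Together with (a), this shows that $Ef_1(S_a)\ge c$ whenever $v\notin[1/2,2]$. Lemma 1 now proves (c) for $v\le v_0$, for any fixed $v_0$.

To handle $v>v_0$, choose $x_0$ so that $f_1\ge c$ outside $[-x_0,x_0]$, and put $b=x_0/\sqrt{v_0}$. The density of $S_a/\sqrt v$ is at most 1, because its characteristic function lies between 0 and $(1+t^2/2)^{-1}$. Apply Lemma 1 to the piecewise linear function that equals 1 for $|x|\le b\sqrt v$ and 0 for $|x|\ge2b\sqrt v$. This gives

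$$
E_a^*I(|S^*|\le x_0)\le4b+\rho_n/b .
$$

Since $f_1$ is bounded, a sufficiently large $v_0$ completes the proof. $\square$

**PROOF OF PROPOSITION 2.** (i) By Lemmas 2 and 3 and Chebyshev's inequality,

$$
C\Delta_n\ge E^*f_1(S^*)-Ef_1(\sqrt n\,\bar U)\ge c\Lambda-C/n
$$

with probability at least $1-C/(n\Lambda)-o(1)$. The hypothesis implies $n\varepsilon\ge1$. If $\Lambda/\varepsilon$ exceeded a large absolute constant, we would have $P(\Delta_n\le\varepsilon)\le C/(n\varepsilon)+o(1)$. This contradicts the hypothesis when $C_0$ is large enough.

The remaining assertions concern only the law of the weights. To prove them, we may fix one sample for which $\Delta_n\le\varepsilon$ and finitely many given events of probability $1-o(1)$ occur.

(ii) Let the $U_i$ be centered exponential, and let $f_2(x)=\int\sin(tx)w(t)\,dt$. We have

$$
\log Ee^{itU_1}=-t^2/2-it^3/3+O(t^4).
$$

Since $\tau^2\le vq$, for fixed $a$ with $v\le2$ this gives

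$$
Ef_2(S_a)=-\gamma\tau+O\{q+(v-1)^2\},\qquad \gamma=\tfrac13\int t^3e^{-t^2/2}w(t)\,dt>0 .
$$

In particular, $Ef_2(\sqrt n\,\bar U)=O(n^{-1/2})$. By (i), the difference in Lemma 2 is at most $n^{-1/2}$ in absolute value with probability $1-o(1)$. Therefore

$$
\gamma\,|E[\tau;G]|\le C(\varepsilon+\Lambda+n^{-1/2})\le Cn^{-1/2}.
$$

(iii) Let the $U_i$ be Laplace, and assume $|s-1|\le n^{-1/4}$. The bootstrap statistic for $g_2$ is $(e^{\theta S^*}-1)/\theta$ with $\theta=s/\sqrt N$. The original statistic has the same form, with $\sqrt n\,\bar U$ in place of $S^*$ and $\theta=n^{-1/2}$. Define

$$
W(\theta,y)=\int_0^1I\{\theta^{-1}\log(1+\theta x)<y\le x\}\,dx,\qquad W_n(\theta)=EW(\theta,\sqrt n\,\bar U).
$$

The function $W$ is nondecreasing in $\theta$, and $W\le\min(1,\theta/2)$.

The density of $\sqrt n\,\bar U$ has a uniformly bounded derivative and converges to $\phi$. Hence

$$
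W_n(\theta)=\gamma_n\theta+O(\theta^2),\qquad \gamma_n\to\tfrac12\int_0^1x^2\phi(x)\,dx>0. \tag{A.3}
$$

Integrating the distribution functions for $g_1$ and $g_2$ over $[0,1]$, and subtracting, gives

$$
|E^*W(s/\sqrt N,S^*)-W_n(n^{-1/2})|\le2\varepsilon. \tag{A.4}
$$

The accuracy for $g_1$ alone gives

$$
\sup_{\theta>0}|E^*W(\theta,S^*)-W_n(\theta)|\le2\varepsilon. \tag{A.5}
$$

Considering the cases $N\ge4n$ and $N<4n$ separately, we have

$$
W(s/\sqrt N,S^*)\le W\big(s/(2\sqrt n),S^*\big)+I(G^c)+\tfrac12sN^{-1/2}I(G).
$$

Take $E^*$ and use (A.3)–(A.5) to obtain

$$
cn^{-1/2}\le4\varepsilon+\Lambda+E[N^{-1/2};G].
$$

By (i), assertion (iii) follows if $c_0$ is small.

(iv) Keep the notation of (iii). Now $s/\sqrt N\le\theta_0=(1+4\delta)/\sqrt n$. The difference

$$
W(\theta_0,S^*)-W(s/\sqrt N,S^*)
$$

is thus nonnegative. By (A.3)–(A.5), its conditional expectation is at most $C\delta/\sqrt n+4\varepsilon$.

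For $0\le y\le1/2$ and $\theta\le1$, we have $W(\theta,y)=(e^{\theta y}-1)/\theta-y$, whose derivative in $\theta$ is at least $y^2/2$. The difference is therefore at least $c/\sqrt n$ when $N\ge4n$ and $1/4\le S^*\le1/2$. Hence

$$
P^*(N\ge4n,\ 1/4\le S^*\le1/2)\le C(\delta+\sqrt n\,\varepsilon). \tag{A.6}
$$

For fixed $a$, the variable $S_a$ has the law of $\sqrt VZ$. Here $Z$ is standard normal and $V=\sum a_i^2\xi_i$, with the $\xi_i$ standard exponential and all these variables independent. Since $EV=v$ and $EV^2\le2v^2$, the Paley–Zygmund and Markov inequalities give $P(v/2\le V\le16v)\ge1/16$.

On $G$, the density of $S_a$ is thus bounded below on $[0,1]$. Apply Lemma 1 to a Lipschitz bump function supported on $[1/4,1/2]$. With probability $1-o(1)$, we get $E_a^*I(1/4\le S^*\le1/2)\ge c$ throughout $G$. The left side of (A.6) is then at least $cP(N\ge4n,\,G)$, which proves (iv). $\square$
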